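# A short proof of the representation of max-compatible families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Aletti's characterization of the families of independent random keys whose maximum selects each item with probability proportional to its weight. The original proof of the converse implication uses an infinite sequence of moments and polynomial approximation in $L^2$. We replace this step by the expansion of one square. As a consequence, a family that selects correctly among at most five items selects correctly among any number of items.

## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of Aletti [1, Theorem 3.1]. Suppose that every item of weight $\alpha>0$ receives an independent random key $X_\alpha$ with distribution function $F_\alpha$, and that the largest key wins. The theorem says that the winning probabilities are always proportional to the weights if and only if $F_\alpha=F^\alpha$ for a single continuous distribution function $F$.

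The *direct implication* is classical. It contains the Gumbel-max trick (see the review [6]) and the keys $U^{1/\alpha}$ of Efraimidis and Spirakis [4]. For general powers, see also [3].

The *converse for additive noise* goes back to McFadden [8] and Yellott [10], who assume that the $F_\alpha$ are translates of one another. Outside that setting, Bundesen [2] relates Luce's choice axiom to proportional hazards in independent race models (we have not had access to his proof). Powers of one distribution function are also characterized in [5], from a different hypothesis concerning the law of the winning value.

The *general converse* is proved in [1] by a method of moments. Contests among arbitrarily many keys give the integrals $\int F_\alpha F_\beta\,F_{\alpha+\beta}^{\,n}\,dF_{\alpha+\beta}$ for all $n$. These are moved to $(0,1)$ by a quantile transform. The best polynomial approximations of the unknown function are then computed, and the density of polynomials in $L^2(0,1)$ yields $F_\alpha F_\beta=F_{\alpha+\beta}$. One could shorten that argument by quoting uniqueness in the Hausdorff moment problem, but the approximation step would only move into the quoted theorem.

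The proof given here has no such step. It rests on two observations about $D=F_\alpha F_\beta-F_{\alpha+\beta}$:

- the three terms of $D^2$ describe three groups of rivals with the same total weight, so that
$$E\big[D(X_\gamma)^2\big]=(1-2+1)\,\frac{\gamma}{\gamma+2\alpha+2\beta}=0\qquad\text{for every }\gamma>0;$$
- $D$ is constant on any interval in which no key can fall, so it can never move away from $0$.

The idea of writing an integrated squared difference of distribution functions through the orderings of a few observations comes from Lehmann's two-sample test [7]. What we add is the remark that proportional selection makes such a square vanish. We also arrange the main implications in one cycle, which removes the Stieltjes change of variables and the iteration on maxima used in [1] for the direct implication.

The note is organized in the following way. Section 2 illustrates the argument with two examples. Section 3 states the theorem and a corollary of the new proof, and Section 4 raises a question. The proofs are in the appendices: Appendix A verifies two textbook facts, and Appendix B proves the results. No result from the references is used in them.

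## 2. Motivating examples

**Example 1** (Three contests). Let an item of weight $2$ compete against each of the groups of weights
$$(1,1,1,1),\qquad (1,1,2),\qquad (2,2).$$
If the keys have continuous distributions, its chances of winning are
$$p_1=E\big[F_1(X_2)^4\big],\qquad p_2=E\big[F_1(X_2)^2F_2(X_2)\big],\qquad p_3=E\big[F_2(X_2)^2\big].$$
Whatever these distributions are, we therefore have
$$p_1-2p_2+p_3=E\Big[\big(F_1(X_2)^2-F_2(X_2)\big)^2\Big]\ge 0 .$$
Proportional selection requires $p_1=p_2=p_3=1/3$, so it forces equality.

**Example 2** (Pairs are not enough). Let $X_\alpha$ be exponential with mean $\alpha$. This is a known example; see [10] and [9, Section 7.2] for equivalent forms. Two independent keys satisfy $P(X_\alpha>X_\beta)=\alpha/(\alpha+\beta)$, so every contest between two items has the right outcome. However, $F_2(X_2)=1-U$ and $F_1(X_2)=1-U^2$, where $U=e^{-X_2/2}$ is uniform on $(0,1)$. Hence
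$$p_1=\frac{128}{315},\qquad p_2=\frac{11}{30},\qquad p_3=\frac13,\qquad p_1-2p_2+p_3=\frac{2}{315}>0,$$
and the three contests detect that $F_2\neq F_1^2$.

## 3. Theoretical results

We keep the notation of [1]. We write $X\cong F$ when the real random variable $X$ has distribution function $F$. The letter $U$ stands for a uniform variable on $(0,1)$, and $X_\alpha$ for a variable with $X_\alpha\cong F_\alpha$. The quantile function of $F$ is
$$Q(u)=\inf\{x\in\mathbb R: F(x)>u\},\qquad 0<u<1,$$
and that of $F_\alpha$ is $Q_\alpha$.

**Definition 1.** A family $\{F_\alpha,\ \alpha>0\}$ of distribution functions is *max-compatible* if
$$P\big(X_{\alpha_1}>\max(X_{\alpha_2},\dots,X_{\alpha_n})\big)=\frac{\alpha_1}{\alpha_1+\dots+\alpha_n}\tag{1}$$
for all $n\ge2$, all weights $\alpha_1,\dots,\alpha_n>0$ (not necessarily distinct), and independent $X_{\alpha_i}\cong F_{\alpha_i}$. It is *min-compatible* if the same holds with $<$ and $\min$ in place of $>$ and $\max$.

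**Remark 1.** The case $n=2$ of (1) already excludes atoms, as noted in [1]. Indeed, two independent keys $X,Y$ of equal weight satisfy $P(X>Y)=P(Y>X)=1/2$, so $P(X=t)^2\le P(X=Y)=0$ for every $t$.

**Theorem 3.1** (Aletti). *For a family $\mathcal C=\{F_\alpha,\ \alpha>0\}$ of continuous distribution functions, the following are equivalent:*

- **(a)** *$\mathcal C$ is max-compatible;*
- **(b)** *$\{F_\alpha\circ h,\ \alpha>0\}$ is max-compatible for every increasing $h:\mathbb R\to\mathbb R$ such that the $F_\alpha\circ h$ are continuous distribution functions;*
- **(b′)** *the laws of $h(X_\alpha)$, $\alpha>0$, form a max-compatible family for every strictly increasing $h:\mathbb R\to\mathbb R$;*
- **(c)** *the functions $t\mapsto 1-F_\alpha(-t)$, $\alpha>0$, form a min-compatible family;*
- **(d)** *$\max(X_\alpha,X_\beta)\cong F_{\alpha+\beta}$ for all $\alpha,\beta>0$ and independent $X_\alpha,X_\beta$;*
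- **(e)** *there is a continuous distribution function $F$ such that $F_\alpha=F^\alpha$ for all $\alpha>0$;*
- **(f)** *there is a strictly increasing quantile function $Q$ such that $Q(U^{1/\alpha})\cong F_\alpha$ for all $\alpha>0$.*

*In that case $F=F_1$, $Q=Q_1$ and $Q_\alpha(u)=Q(u^{1/\alpha})$.*

**Remark 2.** The proviso on $F_\alpha\circ h$ in (b) is implicit in [1]. It loses nothing, because by Remark 1 the conclusion of (b) cannot hold for an $h$ that violates it. The argument given for (b) in [1] transforms the variables instead of the distribution functions. We list that version as (b′), so that both readings are covered.

The proof uses (1) for small $n$ only, and so it gives slightly more.

**Corollary 3.2** (Five items suffice). *A family $\{F_\alpha,\ \alpha>0\}$ of distribution functions that satisfies (1) for $2\le n\le5$ is max-compatible.*

## 4. Conclusions

The representation of max-compatible families follows from comparing three contests of equal total weight. We do not claim that the number five in Corollary 3.2 is optimal. Example 2 shows that it cannot be lowered to two. For additive noise three items are enough [10], and we leave open whether this remains true for general families.

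## Appendix A: Basic facts from probability theory

**Lemma A.1.** *If $Y_1,\dots,Y_n$ are independent, with continuous distribution functions $G_1,\dots,G_n$, then*
$$P\big(Y_1>\max(Y_2,\dots,Y_n)\big)=E\big[G_2(Y_1)\cdots G_n(Y_1)\big].$$

*Proof.* For fixed $t$ we have $P(Y_2<t,\dots,Y_n<t)=G_2(t)\cdots G_n(t)$. Integrate with respect to the law of $Y_1$. ∎

**Lemma A.2.** *If $Q$ is the quantile function of $F$, then $Q(U^{1/\alpha})\cong F^\alpha$ for all $\alpha>0$. If $F$ is continuous, then $Q$ is strictly increasing.*

*Proof.* By the definition of $Q$ and the right-continuity of $F$,
$$u<F(t)\ \Longrightarrow\ Q(u)\le t\ \Longrightarrow\ u\le F(t).$$
For $u=U^{1/\alpha}$, both outer events have probability $F(t)^\alpha$, which gives the first claim. The same implications show that $F(Q(u))\ge u$, and that $F(t)\le u$ for $t<Q(u)$. If $F$ is continuous, it follows that $F(Q(u))=u$, so the nondecreasing function $Q$ is injective. ∎

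## Appendix B: Proof of the main results

*Proof of Theorem 3.1.* We prove the cycle (a) ⇒ (d) ⇒ (e) ⇒ (f) ⇒ (a), and then attach the other statements. By independence, (d) says exactly that $F_\alpha F_\beta=F_{\alpha+\beta}$ for all $\alpha,\beta>0$.

**(a) ⇒ (d).** Fix $\alpha,\beta>0$ and put $D=F_\alpha F_\beta-F_{\alpha+\beta}$. Then
$$D^2=F_\alpha F_\alpha F_\beta F_\beta-2\,F_\alpha F_\beta F_{\alpha+\beta}+F_{\alpha+\beta}F_{\alpha+\beta}.$$
In each of the three products the indices add up to $2\alpha+2\beta$. By Lemma A.1 and (1), each product evaluated at $X_\gamma$ has the same mean $\gamma/(\gamma+2\alpha+2\beta)$. Hence $E[D(X_\gamma)^2]=0$, that is,
$$D(X_\gamma)=0\quad\text{almost surely, for every }\gamma>0.\tag{2}$$

Extend $D$ and all the $F_\gamma$ continuously to $-\infty$ by the value $0$. Given $t\in\mathbb R$, let $s$ be the largest zero of $D$ in $[-\infty,t]$, which exists by continuity. Since $D$ has no zero in $(s,t]$, (2) gives
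$$F_\gamma(t)-F_\gamma(s)=P(s<X_\gamma\le t)=0\qquad\text{for every }\gamma>0 .$$
Taking $\gamma=\alpha,\ \beta,\ \alpha+\beta$, we obtain $D(t)=D(s)=0$.

**(d) ⇒ (e).** For positive integers $m,k$ we have $(F_{m/k})^k=F_m=F_1^m$. Thus $F_r=F_1^r$ for every rational $r>0$. Moreover $F_{\alpha+\beta}=F_\alpha F_\beta\le F_\alpha$, so that
$$F_1^{r'}\le F_\alpha\le F_1^{r}\qquad\text{for all rationals } r,r' \text{ with } 0<r<\alpha<r'.$$
Letting $r,r'\to\alpha$ gives $F_\alpha=F_1^\alpha$.

**(e) ⇒ (f).** This is Lemma A.2.

**(f) ⇒ (a).** We may take $X_{\alpha_i}=Q(V_i)$, where $V_i=U_i^{1/\alpha_i}$ and $U_1,\dots,U_n$ are independent and uniform. The variable $V_i$ has distribution function $v^{\alpha_i}$ on $[0,1]$. Put $\sigma=\alpha_2+\dots+\alpha_n$. Since $Q$ is strictly increasing, Lemma A.1 shows that the left side of (1) equals
$$P\big(V_1>\max(V_2,\dots,V_n)\big)=E\big[V_1^{\sigma}\big]=\int_0^1u^{\sigma/\alpha_1}\,du=\frac{\alpha_1}{\alpha_1+\sigma}.$$

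**(a) ⇔ (b) and (a) ⇔ (b′).** Assume (a), and hence (e). Then $F_\alpha\circ h=(F_1\circ h)^\alpha$, so the family in (b) satisfies (e) and is max-compatible by the cycle just proved. Statement (b′) holds because a strictly increasing map of the keys does not change the event in (1). For the two converses, take $h(t)=t$.

**(a) ⇔ (c).** By continuity, $t\mapsto1-F_\alpha(-t)$ is the distribution function of $-X_\alpha$. The event in (1) coincides with $\{-X_{\alpha_1}<\min(-X_{\alpha_2},\dots,-X_{\alpha_n})\}$.

Finally, setting $\alpha=1$ in (e) gives $F=F_1$, and setting $\alpha=1$ in (f) and in Lemma A.2 gives $Q=Q_1$. Then $Q_\alpha(u)=\inf\{x:F(x)^\alpha>u\}=Q(u^{1/\alpha})$. ∎

*Proof of Corollary 3.2.* By Remark 1, the case $n=2$ makes every $F_\alpha$ continuous. The proof of (a) ⇒ (d) uses (1) only for $n=3,4,5$. Hence (d) holds, and (a) follows from Theorem 3.1. ∎
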